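# Characteristic Significance in Dynamic Latent-Factor Models with Few Assets: A Sharp Sparsity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the significance of an asset characteristic can be tested in a dynamic latent-factor model with $N$ assets, order $T$ dates and $p$ characteristics, of which $s$ enter the loadings. Let $\lambda$ be the strength of the factors. In Gaussian panels whose loadings can be estimated consistently, the parametric detection rate is attainable if and only if $s\log p=O(\sqrt{NT}\min\{1,N\lambda\})$. We also find the minimax rate beyond this boundary. The number of assets may stay fixed, so that neither the factors nor any cross-sectional Lasso can be estimated consistently. The rate is attained by a new procedure, sequential balancing, which replaces the first-stage Lasso with a few synthetic controls updated at every date. It gives asymptotically normal loading estimates and a chi-squared significance test without a sparse first stage or a model of factor dynamics.

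## 1 Introduction

This paper derives the limit distribution of a loading estimator in a dynamic latent-factor model with high-dimensional characteristics, a problem left open by Baybutt (2024). It then finds the smallest loading that any test can detect, as a function of the number of assets, the number of dates, the sparsity and the strength of the factors.

**Factor Model.** The excess returns $r_t\in\mathbb R^N$ satisfy
$$r_t=Z_t\Gamma f_t+\varepsilon_t,\qquad \Gamma^\top\Gamma=I_k. \tag{1}$$
The $N\times p$ matrix $Z_t$ holds characteristics observed before $r_t$, and $f_t\in\mathbb R^k$ holds latent factors. The matrix $\Gamma$ has at most $s$ nonzero rows $\Gamma_l^\top$. Characteristic $j$ is irrelevant when $\Gamma_j=0$.

Baybutt (2024) estimates (1) by Double Selection Lasso at each date, followed by principal components. The stated rate for $\Gamma$ is $\sqrt{s\log(Tp)/N}$, which does not improve with $T$. Yet the crypto panel motivating that paper has 63 characteristics and, in most weeks, fewer than two dozen assets. We therefore let $N$ stay fixed or grow at any rate allowed by the conditions below.

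Suppose the second moments of the factors are of order $\lambda\le1$ and the errors have variance of order one. The factors are pervasive when $\lambda\asymp1$. Put
$$L=\log p,\qquad m=\lambda+\frac1N,\qquad n=\frac{NT\lambda^2}{m}.$$
Here $n$ is the effective sample size: we show that $\Gamma$ can be estimated at rate $\sqrt{sL/n}$. Our main result is that, in Gaussian panels with $sL=o(n)$, the smallest detectable value of $\|\Gamma_j\|$ has order
$$\psi=\frac1{\sqrt n}+\frac{sL\sqrt m}{n}. \tag{2}$$

| Factor strength | Parametric rate $n^{-1/2}$ | Attainable if and only if |
|---|---|---|
| $N\lambda\ge1$ | $(NT\lambda)^{-1/2}$ | $s\log p=O(\sqrt{NT})$ |
| $N\lambda\le1$ | $(N\lambda\sqrt T)^{-1}$ | $s\log p=O(N\lambda\sqrt{NT})$ |

With pervasive factors, a fixed number of assets and $T\gg(s\log p)^2$ dates suffice. With weak factors and a growing cross-section, the admissible sparsity exceeds the familiar limit $sL\asymp\sqrt n$ by the diverging factor $m^{-1/2}$.

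**Sequential Balancing.** A small cross-section cannot control for all confounders at one date. It can, however, control for a few linear combinations of them. We keep a running total of a test portfolio's factor-weighted exposure to every confounder. At each date we make the portfolio orthogonal to the gradient of a norm of this total. A deterministic inequality then bounds the total by a multiple of $\sqrt T$, whatever the characteristics and factors do. Because the portfolio is chosen before the date's returns are seen, errors in the estimated factors average out, even when they do not vanish.

**Limits to Inference.** For weak factors, our lower bound holds even if the characteristics are independent standard normal variables and their distribution is known. Factor volatility that depends on the realized cross-section is enough to confound them. A second lower bound shows that the number of factors matters. If one additional factor of arbitrary strength is possible, testing at rate $(NT)^{-1/2}$ requires $s\log p=O(N)$.

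**Scope.** The results are theoretical and concern rates, not efficiency constants. The balancing step solves $T$ quadratic programs and accepts any sufficiently accurate pilot estimate of $\Gamma$. The pilot that we analyze is a combinatorial search, and we do not claim a polynomial-time pilot. The lower bound on $N$ is a constant that we have not optimized.

## 2 Literature Review

Kelly, Pruitt and Su (2019, 2020) introduce instrumented principal components and develop its theory for a fixed number of characteristics. Chen, Roussanov and Wang (2021) apply principal components to date-by-date least squares coefficients, which requires more assets than regressors. Choi and Yuan (2025) give inference for loadings and pricing errors when both panel dimensions grow. Bybee, Kelly and Su (2023) use a group penalty to select characteristics. Baybutt (2024) is the closest work. It builds on Belloni, Chernozhukov and Hansen (2014), assumes a sparse first stage at every date, and proposes a bootstrap significance test without supporting theory.

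Model (1) is also a multi-task regression with dates as tasks. Boursier, Konobeev and Flammarion (2022) and Niu, Su, Xu and Yang (2024) obtain estimation rates for a dense shared subspace with few observations per task. Existing tests under shared sparsity need large tasks. The linear-functional test of Ren, Kang, Fan and Lv (2016) requires $N\gg s^2(T+L)^2/T$ in our notation, and Bellec and Romon (2021) study a common design with many rows. For static models, Janková and van de Geer (2021) debias sparse principal components, while Zhu (2019) and Fan, Yan and Zheng (2024) study inference with weak factors. We know of no earlier limit theory for sparse loadings with a bounded cross-section, and no earlier statement of (2).

Several of our tools have clear antecedents.

- Debiasing by approximately balancing the controls is due to Zhang and Zhang (2014) and Javanmard and Montanari (2014); see also Athey, Imbens and Wager (2018).
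- Predictable debiasing weights appear in Deshpande, Mackey, Syrgkanis and Taddy (2018) and Deshpande, Javanmard and Mehrabi (2023), where the regressors are observed.
- Our orthogonality rule is the condition of Blackwell (1956), applied to a polynomial potential as in Cesa-Bianchi and Lugosi (2006).
- Instrumenting one noisy estimate with another from a split sample is used in asset pricing by Anatolyev and Mikusheva (2022).

Our lower bound for large $N\lambda$ adapts Cai and Guo (2017), who hide confounding in an unknown design covariance. In ordinary Gaussian regression, knowing that covariance removes the obstacle (Javanmard and Montanari, 2018). Our construction for small $N\lambda$ has a different source and works with known covariance.

## 3 Sequential Balancing Estimator

### 3.1 Setup

**Setting and Observable Random Variables.** We observe $(Z_t,r_t)$ at $T$ training dates $t=1-T,\dots,0$ and $T$ inference dates $t=1,\dots,T$. The assets are divided in advance into three groups of size $N/3$, marked by superscripts $(1),(2),(3)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_q$ is entrywise. The standard basis vectors are $e_l$.

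**Parameters and Unobserved Random Variables.** The number of factors $k$ is fixed and known. Let $\mathcal H_t$ be generated by all characteristics, factors and errors before date $t$, and let $\mathcal F_t$ add $(Z_t,f_t)$. The law of $f_t$ may depend arbitrarily on $\mathcal H_t$ and $Z_t$. This allows time-varying risk premia and volatilities.

**Goal.** The training dates supply a $p\times k$ pilot $A$ with $A^\top A=I_k$ and a unit vector $a$ with $A^\top a=0$. For a rotation matrix $H$, define
$$\Delta=\Gamma H-A,\qquad \theta=\Delta^\top a=H^\top\Gamma^\top a.$$
We estimate $\theta$. Two choices are of interest.

1. *Loadings.* Take $H=(A^\top\Gamma)^{-1}$, which is the same for every row. Put $\ell_j=\|(I-AA^\top)e_j\|$ and choose $a$ so that $\ell_ja=(I-AA^\top)e_j$. Since $A^\top\Delta=0$, we have $H^\top\Gamma_j=A_j+\ell_j\theta$.
2. *Significance.* Set row $j$ of the pilot to zero, orthonormalize its columns, and take $a=e_j$. Then $\theta=H^\top\Gamma_j$ for every $H$.

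### 3.2 Estimation

**Motivating the Estimator.** Write
$$z_t^*=Z_t^{(3)}a,\qquad \tilde Z_t=Z_t^{(3)}(I-aa^\top),\qquad \phi_t=H^{-1}f_t,$$
and let $\tilde z_{t,l}$ be the columns of $\tilde Z_t$. A portfolio $v_t$ orthogonal to $Z_t^{(3)}A$ earns
$$v_t^\top r_t^{(3)}=\omega_t\theta^\top\phi_t+\sum_l x_{t,l}\Delta_l^\top\phi_t+v_t^\top\varepsilon_t^{(3)},\qquad \omega_t=v_t^\top z_t^*,\quad x_{t,l}=v_t^\top\tilde z_{t,l}. \tag{3}$$
The middle term is the regularization bias. We want $\omega_t$ to be large and the factor-weighted sums of the $x_{t,l}$ to be small. If we balanced estimated factors over the whole sample at once, $v_t$ would depend on the factor estimation errors at date $t$. Choosing $v_t$ sequentially avoids that dependence.

**Estimation Procedure.** Fix a trimming constant $\kappa$ and put $q=\max\{3,\log(pk^2)\}$. Start from the zero $p\times k^2$ matrix $S_0$. Steps 1–3 are carried out at each inference date.

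1. *Factors.* For $g=1,2$, let $\hat f_t^{(g)}$ be the least squares coefficient of $r_t^{(g)}$ on $B_t^{(g)}=Z_t^{(g)}A$. Discard the date if either matrix $B_t^{(g)\top}B_t^{(g)}/N$ has an eigenvalue outside $[1/\kappa,\kappa]$, or if $\|z_t^*\|^2>\kappa N$. At discarded dates set $v_t$ and $\hat f_t^{(g)}$ to zero.

2. *Portfolio.* Let $Q_t=\operatorname{sgn}(S_{t-1})|S_{t-1}|^{q-1}$, entrywise. With $0/0=0$, define weights summing to one by
$$\pi_{t,l}\propto\sum_{i=1}^{k^2}\Big(\frac{|S_{t-1,li}|}{\|S_{t-1}\|_q}+\frac1q\Big)^{q-2}.$$
Let $v_t$ solve
$$\begin{aligned}&\max_v\ \ 2v^\top z_t^*-\|v\|^2-\sum_l\pi_{t,l}(v^\top\tilde z_{t,l})^2\\ &\text{subject to}\quad v^\top Z_t^{(3)}A=0,\quad v^\top\tilde Z_tQ_t=0,\quad \|\tilde Z_t^\top v\|_\infty\le\sqrt{NL}.\end{aligned} \tag{4}$$

3. *Update.* With $Y_t=\hat f_t^{(1)}\hat f_t^{(2)\top}$, set $S_t=S_{t-1}+x_t\operatorname{vec}(Y_t)^\top$.

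4. *Instrumental variables.* After the last date, compute
$$J=\sum_t\omega_tY_t,\qquad \hat\theta=J^{-1}\sum_t\hat f_t^{(1)}v_t^\top r_t^{(3)},\qquad \hat\Omega=\sum_t\hat u_t^2\hat f_t^{(1)}\hat f_t^{(1)\top},$$
where $\hat u_t=v_t^\top r_t^{(3)}-\omega_t\hat f_t^{(2)\top}\hat\theta$.

The $k^2$ columns of $\tilde Z_tQ_t$ are the synthetic controls. None of these steps uses $s$, $\lambda$ or the error variances.

**Estimating the Pilot.** Let $\mathcal N$ be a minimal $(NT)^{-2}$-net, within the set of $p\times k$ matrices with orthonormal columns and at most $s$ nonzero rows. Let $P_t(U)$ project onto the columns of $Z_tU$. Our pilot is the sparse least squares fit
$$A\in\arg\min_{U\in\mathcal N}\operatorname{RSS}(U),\qquad \operatorname{RSS}(U)=\sum_{t\le0}\|(I-P_t(U))r_t\|^2. \tag{5}$$

### 3.3 Asymptotic Theory

We consider sequences of models with $T,p,n\to\infty$ and $L^4=O(T)$. Fix a constant $K\ge32+2k$ and take $\kappa=6K$. Throughout, $N\ge N_0$, where $N_0$ depends only on $k$ and $K$.

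#### 3.3.1 Regularity Conditions

**Assumption 1 (Errors).** Given $\mathcal F_t$, the vectors $\varepsilon_t^{(1)},\varepsilon_t^{(2)},\varepsilon_t^{(3)}$ are independent with mean zero. For every unit vector $b$, the variable $b^\top\varepsilon_t^{(g)}$ has conditional variance at least $1/K$ and conditional fourth moment at most $K$.

**Assumption 2 (Factors).** We have $\|f_t\|^2\le K\lambda$ for all $t$. With probability at least $1-T^{-1/2}$, $\sum_tf_tf_t^\top\succeq\lambda TI_k$ in each half of the sample.

**Assumption 3 (Characteristics).** At inference dates $Z_t=M_t+\Xi_t$, where $M_t$ is $\mathcal H_t$-measurable.

1. Given $\mathcal H_t$, the rows $\xi$ of $\Xi_t$ are independent with mean zero and covariance $\Sigma_t$. They satisfy $\mathbb E[e^{u^\top\xi}\mid\mathcal H_t]\le e^{Ku^\top\Sigma_tu}$ for all $u$.
2. The entries of $M_t$ and $M_ta$, the diagonal of $\Sigma_t$, and $a^\top\Sigma_ta$ are bounded by $K$ in absolute value.
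3. $\Sigma_tb_t=a$ for some $\mathcal H_t$-measurable $b_t$ with $b_t^\top\Sigma_tb_t\le K$.
4. With probability tending to one, at most $T/(4K)$ dates are discarded.

Assumption 1 allows heteroskedasticity and dependence within groups. For $a=e_j$, Assumption 3(3) says that the innovation in characteristic $j$ keeps variance at least $1/K$ after projection on the other innovations. The coefficients of that projection may be dense and may change at every date. The other characteristics may be collinear or constant over time.

**Assumption 4 (Pilot).** The matrices $A,H$ and the vector $a$ are $\mathcal H_1$-measurable. Put $\delta_t=\|Z_t\Delta\|/\sqrt N$. Let $D_t^{(g)}$ be the least squares coefficient of $Z_t^{(g)}\Delta$ on $B_t^{(g)}$, set to zero at discarded dates. There are deterministic sequences $\rho_1$ and $\rho_3\le\rho_2\to0$ such that
$$\sum_l\|\Delta_l\|=O_P(\rho_1),\qquad \|\Delta\|^8+\frac1T\sum_{t\ge1}\delta_t^8=O_P(\rho_2^8),\qquad \frac1T\sum_{t\ge1}\|D_t^{(2)}\|^8=O_P(\rho_3^8).$$

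Since $\|D_t^{(g)}\|\le\sqrt\kappa\,\delta_t$, one may always take $\rho_3=\rho_2$. This assumption does not require exact sparsity.

For the central limit theorem, define
$$\sigma_t^2=\operatorname{Var}(v_t^\top\varepsilon_t^{(3)}\mid\mathcal F_t),\qquad \Omega=\sum_t\sigma_t^2\hat f_t^{(1)}\hat f_t^{(1)\top}.$$

**Assumption 5 (Inference).** One of the following holds.

1. *No feedback.* Given $\mathcal H_1$ and the whole path of $(Z_t,f_t,\varepsilon_t^{(1)},\varepsilon_t^{(2)})$, the vectors $\varepsilon_t^{(3)}$, $t\ge1$, are independent, each with the law it has given $\mathcal F_t$.
2. *Stable variance.* $\Omega/(NTm)$ converges in probability to a constant matrix.

The first option needs no stationarity. The second is a high-level condition that permits characteristics built from past returns.

We state optimality in the following class, where all the preceding conditions can be verified.

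**Assumption 6 (Gaussian Panel).** The matrix $\Gamma$ has at most $s$ nonzero rows, and Assumption 2 holds. Each $Z_t$ is independent of $\mathcal H_t$ and has independent $N(0,\Sigma_t)$ rows. The matrices $\Sigma_t$ are nonrandom and unknown, with eigenvalues in $[1/K,K]$. The errors are independent $N(0,1)$ variables, independent of all characteristics and factors. Finally, $NT\le p^K$ and $sL=o(n)$.

We call a Gaussian panel *stable* if $\Sigma_t$ does not depend on $t$.

#### 3.3.2 Theory Results

All proofs are in Appendix A.

**Proposition 1 (Consistency of the Pilot).** *In Gaussian panels, the estimator (5) satisfies*
$$\|(I-AA^\top)\Gamma\|=O_P\big(\sqrt{sL/n}\big).$$

With pervasive factors this rate is $\sqrt{s\log p/(NT)}$, including when $N$ is fixed.

**Theorem 1 (Normality under Sequential Balancing).** *Let Assumptions 1–4 hold, and put*
$$\eta=\rho_1\sqrt{mL}+\rho_2+\sqrt n\,\rho_2\rho_3.$$
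*Then $\hat\theta-\theta=O_P((1+\eta)/\sqrt n)$. If also $\eta\to0$ and Assumption 5 holds, then*
$$\hat\Omega^{-1/2}J(\hat\theta-\theta)\xrightarrow{d}N(0,I_k), \tag{6}$$
*and the singular values of $\hat\Omega^{-1/2}J$ are of exact order $\sqrt n$ in probability.*

**Theorem 2 (Normality of Loadings).** *Use the pilot (5).*

1. *In Gaussian panels with $sL=o(\sqrt n)$, (6) holds for the loadings choice of Section 3.1. The estimator $\hat\Gamma_j=A_j+\ell_j\hat\theta$ satisfies $\hat\Gamma_j-H^\top\Gamma_j=\ell_j(\hat\theta-\theta)$.*
2. *In stable Gaussian panels, suppose $\|\Gamma_j\|=O(n^{-1/2})$ and*
$$sL=o\big(\sqrt{NT}\min\{1,N\lambda\}\big). \tag{7}$$
*Then (6) holds for the significance choice, with a matrix $H$ whose singular values tend to one in probability.*

For the next result, the *risk* of a test of $\Gamma_j=0$ against $\|\Gamma_j\|\ge\vartheta$ is the sum of its largest type I and largest type II error probabilities. The maxima are over stable Gaussian panels with the given $(N,T,p,s,\lambda)$.

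**Theorem 3 (Minimax Rate for Characteristic Significance).** *Let $\psi$ be as in (2).*

1. *If $\vartheta/\psi\to\infty$, a test based on sequential balancing has risk tending to zero.*
2. *If $k+2\le s\le p^{1/3}$ and $\vartheta/\psi\to0$, every test has risk at least $1-o(1)$.*

Because $\sqrt{n/m}=\sqrt{NT}\,N\lambda/(1+N\lambda)$, Theorem 3 gives the table in Section 1. It shows that the order in (7) cannot be enlarged. The order in Theorem 2(1) is likewise sharp when the factors are pervasive or $N$ is bounded, since then $m\asymp1$.

**Proposition 2 (An Undetected Factor).** *Let $4\le s\le p^{1/3}$ and $sL\le T$. Consider two-factor Gaussian panels in which the first factor is pervasive, but no lower bound is placed on the strength of the second. For some $c>0$, every test of $\Gamma_j=0$ against a loading of at least*
$$\frac{c}{\sqrt{NT}}\sqrt{\frac{sL}{N}}$$
*on the pervasive factor has worst-case error probabilities summing to at least $1-o(1)$.*

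Thus, when $sL\gg N$, no rule for selecting the number of factors can restore uniformly valid inference at rate $(NT)^{-1/2}$ without a condition on factor strength.

### 3.4 Asset Pricing Tests

**Testing Characteristic Significance.** Use the significance choice and form
$$W_j=\hat\theta^\top J^\top\hat\Omega^{-1}J\hat\theta.$$
Under $\Gamma_j=0$, whenever (6) holds, $W_j\xrightarrow{d}\chi_k^2$. Under the local alternatives of Theorem 2(2), $W_j$ is the squared length of an asymptotically standard normal vector plus a shift of order $\sqrt n\|\Gamma_j\|$. By Theorem 3, no test detects alternatives of smaller order.

**Confidence Sets for Loadings.** Use the loadings choice. The set
$$\big\{A_j+\ell_jb:\ \|\hat\Omega^{-1/2}J(\hat\theta-b)\|^2\le\chi^2_{k,1-\alpha}\big\}$$
covers row $j$ of $\Gamma(A^\top\Gamma)^{-1}$ with probability tending to $1-\alpha$ whenever (6) holds.

## 4 References

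Anatolyev, S. and A. Mikusheva (2022). Factor models with many assets: strong factors, weak factors, and the two-pass procedure. *Journal of Econometrics* 229.

Athey, S., G. Imbens and S. Wager (2018). Approximate residual balancing. *Journal of the Royal Statistical Society B* 80.

Baybutt, A. (2024). Dynamic latent-factor model with high-dimensional asset characteristics. arXiv:2405.15721.

Bellec, P. and G. Romon (2021). Chi-square and normal inference in high-dimensional multi-task regression. arXiv:2107.07828.

Belloni, A., V. Chernozhukov and C. Hansen (2014). Inference on treatment effects after selection among high-dimensional controls. *Review of Economic Studies* 81.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics* 6.

Boursier, E., M. Konobeev and N. Flammarion (2022). Trace norm regularization for multi-task learning with scarce data. arXiv:2202.06742.

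Bybee, L., B. Kelly and Y. Su (2023). Narrative asset pricing. *Review of Financial Studies* 36.

Cai, T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Annals of Statistics* 45.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games.* Cambridge University Press.

Chen, Q., N. Roussanov and X. Wang (2021). Semiparametric conditional factor models in asset pricing. arXiv:2112.07121.

Choi, J. and M. Yuan (2025). Inferential theory for pricing errors with latent factors and firm characteristics. arXiv:2511.03076.

Deshpande, Y., A. Javanmard and M. Mehrabi (2023). Online debiasing for adaptively collected high-dimensional data with applications to time series analysis. *Journal of the American Statistical Association* 118.

Deshpande, Y., L. Mackey, V. Syrgkanis and M. Taddy (2018). Accurate inference for adaptive linear models. *ICML.*

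Fan, J., Y. Yan and Y. Zheng (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Hall, P. and C. Heyde (1980). *Martingale Limit Theory and Its Application.* Academic Press.

Janková, J. and S. van de Geer (2021). De-biased sparse PCA. *IEEE Transactions on Information Theory* 67.

Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *Journal of Machine Learning Research* 15.

Javanmard, A. and A. Montanari (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. *Annals of Statistics* 46.

Kelly, B., S. Pruitt and Y. Su (2019). Characteristics are covariances. *Journal of Financial Economics* 134.

Kelly, B., S. Pruitt and Y. Su (2020). Instrumented principal component analysis. Working paper.

Niu, X., L. Su, J. Xu and P. Yang (2024). Learning with shared representations: statistical rates and efficient algorithms. arXiv:2409.04919.

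Ren, Z., Y. Kang, Y. Fan and J. Lv (2016). Tuning-free heterogeneity pursuit in massive networks. arXiv:1606.03803.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zhang, C.-H. and S. Zhang (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *Journal of the Royal Statistical Society B* 76.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.

## A Technical Details and Proofs

### A.1 Notation

Positive constants $c,C$ depend only on $k$ and $K$. Write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_t]$. We use two consequences of Lenglart's inequality for $\mathcal H_{t+1}$-measurable variables $X_t$:

- If $X_t\ge0$ and $\sum\mathbb E_tX_t=O_P(b)$, then $\sum X_t=O_P(b)$.
- If $\mathbb E_tX_t=0$ and $\sum\mathbb E_t\|X_t\|^2=O_P(b^2)$, then $\sum X_t=O_P(b)$.

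We also use standard Gaussian bounds; see Vershynin (2018) for the tail inequalities.

- If $\varepsilon$ is standard normal and $M$ is symmetric with zero trace and operator norm at most one, then $|\varepsilon^\top M\varepsilon|\le C(\|M\|\sqrt y+y)$ with probability at least $1-2e^{-y}$.
- Let $W$ be a standard $k\times k$ Wishart matrix with $N$ or $N-k$ degrees of freedom, where $N\ge N_0$. Then $\mathbb P(\lambda_{\min}(W)<N/4)\le e^{-cN}$ and $\mathbb E\lambda_{\min}(W)^{-2}\le CN^{-2}$.

### A.2 Consistency of the Pilot

**Proof of Proposition 1.** Sums here run over training dates. Counting supports and covering each one gives $\log|\mathcal N|\le sL+Csk\log(NT)\le CsL$. Put $y=\log|\mathcal N|+sL$. Since $n\le NT$, we have $y=o(NT)$.

Let $U_*\in\mathcal N$ be nearest to $\Gamma$. The operator norm of $P_t(U_*)-P_t(\Gamma)$ is at most $\|Z_t(U_*-\Gamma)\|/\sigma_{\min}(Z_t\Gamma)$. Hölder's inequality gives
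$$\mathbb E|\operatorname{RSS}(U_*)-\operatorname{RSS}(\Gamma)|\le CNT\cdot(NT)^{-2}.$$
Hence $\operatorname{RSS}(A)\le\operatorname{RSS}(\Gamma)+1$ with probability tending to one.

Fix $U\in\mathcal N$. Write $P_t=P_t(U)$, $P_t^0=P_t(\Gamma)$, $\mu_t=Z_t\Gamma f_t$, and
$$\delta=\|(I-UU^\top)\Gamma\|,\qquad D^2=\sum_t\|(I-P_t)\mu_t\|^2,\qquad F^2=\sum_t\|P_t-P_t^0\|^2.$$
Then
$$\operatorname{RSS}(U)-\operatorname{RSS}(\Gamma)=D^2+2\sum_t\varepsilon_t^\top(I-P_t)\mu_t-\sum_t\varepsilon_t^\top(P_t-P_t^0)\varepsilon_t.$$
Both projections have rank $k$ almost surely, so their difference has zero trace. Conditioning on characteristics and factors, we obtain with probability at least $1-4e^{-y}$
$$\operatorname{RSS}(U)-\operatorname{RSS}(\Gamma)\ge D^2/2-C(F\sqrt y+y). \tag{A1}$$

Gaussian regression of $Z_t\Gamma$ on $Z_tU$ shows that
$$\Gamma^\top Z_t^\top(I-P_t)Z_t\Gamma=R_t^{1/2}W_tR_t^{1/2}.$$
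Here the $W_t$ are independent Wishart matrices with $N-k$ degrees of freedom. The nonrandom matrix $R_t$ lies between $K^{-1}$ and $K$ times $\Gamma^\top(I-UU^\top)\Gamma$.

The probability that $\lambda_{\min}(W_t)<N/4$ at more than $T/(2K)$ dates is at most $2^Te^{-cNT/(2K)}$. For large $N_0$ this is eventually below $e^{-y}$. On the event in Assumption 2, removing any $T/(2K)$ dates leaves $\sum f_tf_t^\top\succeq\lambda TI_k/2$. Therefore
$$D^2\ge cNT\lambda\delta^2. \tag{A2}$$
This argument allows $f_t$ to depend on $Z_t$.

Next,
$$\|P_t-P_t^0\|^2=2\|(I-P_t)P_t^0\|^2\le\min\Big\{2k,\ \frac{2\operatorname{tr}(R_tW_t)}{\sigma_{\min}^2(Z_t\Gamma)}\Big\}.$$
The variables on the left are independent and bounded. By Cauchy–Schwarz, their means are at most $C\delta^2$. Chernoff's bound gives, with probability at least $1-e^{-y}$,
$$F^2\le C(T\delta^2+y). \tag{A3}$$

By a union bound, (A1)–(A3) hold for all $U\in\mathcal N$ with probability tending to one. At $U=A$ they imply $NT\lambda\delta^2\le C(y+\delta\sqrt{Ty})$. Thus
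$$\delta^2\le C\Big(\frac y{NT\lambda}+\frac y{N^2T\lambda^2}\Big)=\frac{Cy}{n}.\qquad\square$$

### A.3 Balance and Information

**Lemma A1.** *Let $y_1,\dots,y_T\in\mathbb R^M$, let $S_t=\sum_{\tau\le t}y_\tau$, and let $q\ge\max\{3,\log M\}$. Suppose that at every date*
$$\sum_i\operatorname{sgn}(S_{t-1,i})|S_{t-1,i}|^{q-1}y_{t,i}=0.$$
*Let the probability vector $\bar\pi_t$ be proportional to $w_{t,i}^{q-2}$, where $w_{t,i}=|S_{t-1,i}|/\|S_{t-1}\|_q+1/q$. Then*
$$\|S_T\|_\infty^2\le4q^2\max_t\|y_t\|_\infty^2+e^5q\sum_t\sum_i\bar\pi_{t,i}y_{t,i}^2.$$

**Proof of Lemma A1.** We have $M^{1/q}\le e$. Call a date *small* if $\|S_{t-1}\|_q\le q\|y_t\|_\infty$. At such a date, $\|S_t\|_q\le(q+e)\|y_t\|_\infty\le2q\|y_t\|_\infty$.

At any other date, abbreviate $S=S_{t-1}$ and $y=y_t$. The convex function $h(u)=\|S+uy\|_q^2$ has $h'(0)=0$, so $\|S+uy\|_q\ge\|S\|_q>0$. Differentiating twice and dropping a nonpositive term gives, for $u\in[0,1]$,
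$$h''(u)\le2(q-1)\sum_i\Big(\frac{|S_i+uy_i|}{\|S+uy\|_q}\Big)^{q-2}y_i^2\le2q\sum_iw_{t,i}^{q-2}y_i^2.$$
By Hölder's and Minkowski's inequalities,
$$\sum_iw_{t,i}^{q-2}\le M^{2/q}\|w_t\|_q^{q-2}\le e^2(1+e/q)^q\le e^5.$$
Taylor's formula now gives $\|S_t\|_q^2\le\|S_{t-1}\|_q^2+e^5q\sum_i\bar\pi_{t,i}y_{t,i}^2$. The first date is small. Summing from the last small date proves the claim. $\square$

Since $v=0$ is feasible in (4), we have $\|v_t\|^2\le2\omega_t\le2\|v_t\|\|z_t^*\|$. Consequently, at every date,
$$\|v_t\|^2+\sum_l\pi_{t,l}x_{t,l}^2\le2\omega_t\le4\kappa N. \tag{A4}$$
The constraint $x_t^\top Q_t=0$ lets us apply Lemma A1 to $y_t=x_t\operatorname{vec}(Y_t)^\top$, whatever the value of $Y_t$. Using (A4) and $\|x_t\|_\infty^2\le NL$, we obtain the deterministic bound
$$\|S_T\|_\infty^2\le CNL\Big(L^2\max_t\|Y_t\|^2+\sum_t\|Y_t\|^2\Big). \tag{A5}$$

The next lemma shows that balancing leaves enough exposure to the target.

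**Lemma A2.** *Under Assumptions 2 and 3 there is $c>0$ with the following property. Let $\mathcal I$ be the set of retained dates with $\omega_t\ge cN$. With probability tending to one, $|\mathcal I|\ge T/2$ and $\sum_{t\in\mathcal I}f_tf_t^\top\succeq\lambda TI_k/2$.*

**Proof of Lemma A2.** Condition on $\mathcal H_t$, which fixes $Q_t$ and $\pi_t$. Write $Z=Z_t^{(3)}$ and $w=\Xi_t^{(3)}b_t$. For every fixed $u$, Assumption 3 gives
$$\mathbb E\,w^\top Zu=(N/3)\,a^\top u,\qquad \operatorname{Var}(w^\top Zu)\le C\,\mathbb E\|Zu\|^2. \tag{A6}$$

Let $\mathcal U$ be spanned by the columns of $A$ and $(I-aa^\top)Q_t$. It is orthogonal to $a$ and has dimension at most $k+k^2$. Ignore directions in which $Zu=0$ almost surely. Choose a basis of the rest that is orthonormal for the quadratic form $\mathbb E\|Zu\|^2$, and let $B$ be $Z$ times this basis.

Each basis vector has $u^\top\Sigma_tu\le3/N$. Hence $B^\top B$ has mean $I$ and entries of variance at most $C/N$. Also $\mathbb E\|B^\top w\|^2\le C$ by (A6). Let $P$ project onto the columns of $B$.

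By choosing first $C$ and then $N_0$ large, we can make the following bounds hold together with conditional probability at least $1-1/(8K)$:
$$\begin{gathered}\|Pw\|\le C,\qquad \|w\|^2+\|z_t^*\|^2\le CN,\qquad w^\top z_t^*\ge N/4,\\ \sum_l\pi_{t,l}\big\{(w^\top\tilde z_{t,l})^2+\|\tilde z_{t,l}\|^2\big\}\le CN,\\ \max_l\|\tilde z_{t,l}\|^2\le C(N+L),\qquad \max_l|w^\top\tilde z_{t,l}|\le C\sqrt{NL}.\end{gathered}$$
The first two lines follow from Markov's and Chebyshev's inequalities. The bound on $\max_l\|\tilde z_{t,l}\|^2$ is a union bound for sums of independent squared sub-Gaussian variables. For the last bound, use Bernstein's inequality if $L\le N$, since the summands are centered and subexponential. If $L>N$, use Cauchy–Schwarz.

The vector $v^\circ=(I-P)w$ satisfies both equality constraints in (4). On the event above, for large $N_0$,
$$v^{\circ\top}z_t^*\ge N/8,\qquad \|v^\circ\|^2+\sum_l\pi_{t,l}(v^{\circ\top}\tilde z_{t,l})^2\le CN,\qquad \|\tilde Z_t^\top v^\circ\|_\infty\le C\sqrt{NL}.$$
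A small constant multiple of $v^\circ$ is therefore feasible, with objective value at least $2cN$. If the date is retained, this gives $\omega_t\ge cN$.

By Chebyshev's inequality for martingales, the event above fails at no more than $T/(4K)$ dates with probability tending to one. Together with Assumption 3(4), at most $T/(2K)$ dates lie outside $\mathcal I$. Assumption 2 completes the proof. $\square$

### A.4 Normality of the Loading Estimator

**Proof of Theorem 1.** Work on the $\mathcal H_1$-measurable event $\|\Delta\|\le1/2$, whose probability tends to one. Since $\Gamma H=A+\Delta$, the singular values of $H$ lie in $[1/2,3/2]$. Thus $\|\phi_t\|^2\le C\lambda$. Sums run over retained inference dates.

For $g=1,2$, write
$$\hat f_t^{(g)}=\bar f_t^{(g)}+\zeta_t^{(g)},\qquad \bar f_t^{(g)}=(I+D_t^{(g)})\phi_t,$$
where $\zeta_t^{(g)}$ is the least squares coefficient of $\varepsilon_t^{(g)}$ on $B_t^{(g)}$. Given $\mathcal F_t$, these two noise vectors are independent and centered, and $\mathbb E_t\|\zeta_t^{(g)}\|^4\le C/N^2$. It follows that
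$$\mathbb E_t\|\hat f_t^{(g)}\|^4\le Cm^2(1+\delta_t)^4,\qquad \mathbb E_t\|Y_t\|^4\le Cm^4(1+\delta_t)^8. \tag{A7}$$
The portfolio $v_t$ is $\mathcal F_t$-measurable. We will use the identity $NT\lambda=\sqrt n\sqrt{NTm}$.

*Step 1: The denominator.* We have
$$\|\mathbb E_tY_t-\phi_t\phi_t^\top\|\le C\lambda(\delta_t+\delta_t^2),\qquad \mathbb E_t\|Y_t-\mathbb E_tY_t\|^2\le C(1+\delta_t^2)\,m/N.$$
Since $0\le\omega_t\le CN$,
$$J=\sum_t\omega_t\phi_t\phi_t^\top+O_P\big(NT\lambda(\rho_2+n^{-1/2})\big).$$
By Lemma A2, the singular values of $J$ lie between $cNT\lambda$ and $CNT\lambda$ with probability tending to one.

*Step 2: An exact decomposition.* Put
$$g_t=\Delta^\top Z_t^{(3)\top}v_t=\omega_t\theta+\sum_lx_{t,l}\Delta_l.$$
By (A4), $\|g_t\|\le CN\delta_t$. In (3), add and subtract $g_t^\top\hat f_t^{(2)}$ to obtain
$$J(\hat\theta-\theta)=\underbrace{\sum_t\hat f_t^{(1)}v_t^\top\varepsilon_t^{(3)}}_{U}+\underbrace{\sum_l\Big(\sum_tx_{t,l}Y_t\Big)\Delta_l}_{R_1}-\underbrace{\sum_t\hat f_t^{(1)}g_t^\top\big(\zeta_t^{(2)}+D_t^{(2)}\phi_t\big)}_{R_2}.$$
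The term $U$ is a martingale sum, and (A4) and (A7) give $U=O_P(\sqrt{NTm})$.

*Step 3: The remainders.* By (A7), $\sum_t\|Y_t\|^4=O_P(Tm^4)$. Hence $\sum_t\|Y_t\|^2=O_P(Tm^2)$ and $\max_t\|Y_t\|^2=O_P(\sqrt T\,m^2)$. Using (A5) and $L^4=O(T)$,
$$\|R_1\|\le k\|S_T\|_\infty\sum_l\|\Delta_l\|=\sqrt{NTm}\;O_P(\rho_1\sqrt{mL}).$$

Split the summand of $R_2$ into three parts.

- The part $\hat f_t^{(1)}g_t^\top\zeta_t^{(2)}$ is conditionally centered, with conditional second moment at most $CNm\,\delta_t^2(1+\delta_t^2)$.
- The part $\zeta_t^{(1)}g_t^\top D_t^{(2)}\phi_t$ is conditionally centered, with conditional second moment at most $CN\lambda\delta_t^4$.
- The part $\bar f_t^{(1)}g_t^\top D_t^{(2)}\phi_t$ has norm at most $CN\lambda(1+\delta_t)\delta_t\|D_t^{(2)}\|$.

The first two parts sum to $O_P(\rho_2\sqrt{NTm})$. By Cauchy–Schwarz, the third sums to $O_P(NT\lambda\rho_2\rho_3)$. Therefore
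$$J(\hat\theta-\theta)=U+\sqrt{NTm}\;O_P(\eta). \tag{A8}$$
With Step 1, this proves the rate.

*Step 4: The central limit theorem.* For $t\in\mathcal I$ we have $\|v_t\|\ge\omega_t/\|z_t^*\|\ge c\sqrt N$, so $\sigma_t^2\ge cN$. Assumption 1 and the trimming rule give
$$\mathbb E_t\hat f_t^{(1)}\hat f_t^{(1)\top}\succeq\bar f_t^{(1)}\bar f_t^{(1)\top}+(c/N)I_k.$$
Moreover, $\sum_t\|\bar f_t^{(1)}-\phi_t\|^2=o_P(T\lambda)$. Membership in $\mathcal I$ is $\mathcal F_t$-measurable. By (A7), the sum of $\hat f_t^{(1)}\hat f_t^{(1)\top}$ over $\mathcal I$ differs from the sum of its conditional means by $O_P(\sqrt T\,m)$.

Lemma A2 now gives $\Omega\succeq cNTmI_k$ with probability tending to one. Also $\Omega=O_P(NTm)$ and
$$\sum_t\|\hat f_t^{(1)}\|^4\,\mathbb E_t(v_t^\top\varepsilon_t^{(3)})^4=O_P(TN^2m^2)=o_P\big((NTm)^2\big). \tag{A9}$$

Under Assumption 5(1), all $v_t$ and $\hat f_t^{(1)}$ are functions of the conditioning variables. The conditional Lyapunov theorem then gives $\Omega^{-1/2}U\xrightarrow{d}N(0,I_k)$.

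Under Assumption 5(2), add $\varepsilon_t^{(1)}$ and $\varepsilon_t^{(2)}$ to $\mathcal F_t$. A martingale array whose conditional variance converges to a constant, and which satisfies the conditional Lindeberg condition, is asymptotically normal (Hall and Heyde, 1980, Section 3.2). By (A9), this gives the same conclusion.

*Step 5: The variance estimator.* By (A9), replacing $\sigma_t^2$ in $\Omega$ with $(v_t^\top\varepsilon_t^{(3)})^2$ changes it by $o_P(NTm)$. By Cauchy–Schwarz, it remains to show that
$$\frac1{NTm}\sum_t\|\hat f_t^{(1)}\|^2\big(\hat u_t-v_t^\top\varepsilon_t^{(3)}\big)^2=o_P(1). \tag{A10}$$
From (3),
$$\hat u_t-v_t^\top\varepsilon_t^{(3)}=\sum_lx_{t,l}\Delta_l^\top\phi_t-\omega_t\theta^\top\big(D_t^{(2)}\phi_t+\zeta_t^{(2)}\big)-\omega_t\hat f_t^{(2)\top}(\hat\theta-\theta).$$
Use $|x_{t,l}|\le\sqrt{NL}$, $\|\theta\|\le\|\Delta\|$, (A7) and the rate already proved. The three terms contribute to (A10), respectively,
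$$O_P(\rho_1^2L\lambda),\qquad O_P(N\lambda\rho_2^2\rho_3^2+\rho_2^2),\qquad O_P\big((1+N\lambda)/n\big).$$
All vanish, because $\eta\to0$ and
$$\frac{N\lambda}{n}=\frac1T+\frac1{NT\lambda}\le\frac1T+\frac1n.$$
Thus $\hat\Omega=\Omega+o_P(NTm)$. Combining this with (A8) and Steps 1 and 4 completes the proof. $\square$

**Proof of Theorem 2.** Gaussian panels satisfy Assumptions 1, 2 and 5(1). They satisfy Assumption 3(1)–(3) with $M_t=0$ and $b_t=\Sigma_t^{-1}a$. Given the training sample, dates are discarded independently with probability at most $C/N$, which gives Assumption 3(4).

For either choice in Section 3.1, $\Delta$ has at most $2s$ nonzero rows, and $\mathbb E[\delta_t^8\mid\mathcal H_1]\le C\|\Delta\|^8$. Whenever $\|\Delta\|=O_P(\rho_2)$ and $\rho_2\to0$, Assumption 4 therefore holds with $\rho_1=\sqrt s\,\rho_2$ and $\rho_3=\rho_2$.

For part 1, $\Delta=(I-AA^\top)\Gamma H$. Proposition 1 gives $\rho_2=\sqrt{sL/n}$, so $\eta=O(sL/\sqrt n)\to0$.

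For part 2, suppose only that $\|\Gamma_j\|\to0$. Let $A^0$ be the original pilot and $\delta=\|(I-A^0A^{0\top})\Gamma\|$. Comparing the two projection matrices at $e_j$ gives
$$\big|\,\|A_j^0\|-\|\Gamma_j\|\,\big|\le\delta. \tag{A11}$$
Let $A$ be the pilot after row $j$ is set to zero and the columns are orthonormalized. Then $E=(I-AA^\top)\Gamma$ satisfies $\|E\|\le\delta+\|A_j^0\|\le2\delta+\|\Gamma_j\|$.

Choose $H=(A^\top\Sigma\Gamma)^{-1}A^\top\Sigma A$. This matrix exists and is bounded when $\|E\|$ is small, and it makes $A^\top\Sigma\Delta=0$. Hence
$$\Delta=\big(I-A(A^\top\Sigma A)^{-1}A^\top\Sigma\big)EH,\qquad \|\Delta\|\le C\|E\|.$$
In particular, the singular values of $H$ tend to one.

Given the training sample, $Z_t^{(2)}\Delta$ is now independent of $B_t^{(2)}$. Conditional on the latter, its regression coefficient is centered Gaussian. The trimming rule therefore gives $\mathbb E[\|D_t^{(2)}\|^8\mid\mathcal H_1]\le C\|\Delta\|^8/N^4$. We may thus take
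$$\rho_2=\sqrt{sL/n}+\|\Gamma_j\|,\qquad \rho_1=\sqrt s\,\rho_2,\qquad \rho_3=\rho_2/\sqrt N. \tag{A12}$$
If $\|\Gamma_j\|=O(n^{-1/2})$, then $1/N\le m$ gives
$$\eta=O\big(sL\sqrt{m/n}+\sqrt{sL/n}\big).$$
This vanishes by (7) and Assumption 6. $\square$

**Proof of Theorem 3(1).** Put $t_0=(sL/n)^{1/4}$. Reject if $\|A_j^0\|>t_0$. Otherwise, use the significance choice and reject if $\|\hat\theta\|>\sqrt{\vartheta\psi}$.

Along any sequence with $\|\Gamma_j\|\to0$, Theorem 1 and (A12) give
$$\|\hat\theta-H^\top\Gamma_j\|=O_P\Big(\frac1{\sqrt n}+\rho_2\sqrt{\frac{sLm}{n}}+\frac{\rho_2^2}{\sqrt N}\Big)=O_P(\psi)+o_P(\|\Gamma_j\|).$$
Under the null, this bound and (A11) make the rejection probability vanish.

Under an alternative, pass to a subsequence on which either $\|\Gamma_j\|>2t_0$ or $\vartheta\le\|\Gamma_j\|\le2t_0$. In the first case, (A11) gives rejection with probability tending to one. In the second, the last display does. The sequence of models was arbitrary, so the convergence is uniform. $\square$

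### A.5 Lower Bounds

Relabel so that $j>k$, and put $s_0=s-k-1\ge s/(k+2)$. From the characteristics outside $\{1,\dots,k,j\}$, form $s_0$ disjoint pools of equal size at least $p/(2s)$. Draw one index uniformly from each pool. Let $u$ have entries $s_0^{-1/2}$ at these indices and zero elsewhere.

Below, a *unit* is either one asset-date or one date. Its data are the pooled characteristics $X$ and the variables $W=(z_1,z_j,r)$. Write $z_u=Xu$. Unused characteristics are independent of all of these and can be ignored.

**Lemma A3.** *Under $\mathbb Q$, let $X$ be standard Gaussian and independent of $W$. Suppose $\mathbb P_u$ has density $1+h(z_u,W)$ with respect to $\mathbb Q$, where $h$ does not depend on $u$ and $\mathbb E_{\mathbb Q}[h\mid W]=0$. Put $\chi^2=\mathbb E_{\mathbb Q}h^2$. If $s\le p^{1/3}$ and $M\chi^2\le s_0L/6$, then the total variation distance between $\mathbb E_u\mathbb P_u^{\otimes M}$ and $\mathbb Q^{\otimes M}$ tends to zero.*

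**Proof of Lemma A3.** Let $u,u'$ be independent draws with $\nu$ indices in common. Corresponding coordinates of $z_u$ and $z_{u'}$ have correlation $\nu/s_0$.

Expand $h(\cdot,W)$ in Hermite polynomials. There is no constant term, and a term of degree $i$ contributes its squared norm times $(\nu/s_0)^i$ to the cross moment. Hence
$$\mathbb E_{\mathbb Q}\,h(z_u,W)h(z_{u'},W)\le\chi^2\nu/s_0.$$
The overlap $\nu$ is binomial, with $s_0$ trials and success probability at most $2s/p$. The second moment of the mixture's likelihood ratio is therefore at most
$$\mathbb E(1+\chi^2\nu/s_0)^M\le\mathbb E\,p^{\nu/6}\le\exp(2s^2p^{-5/6})\le\exp(2p^{-1/6})\to1.\qquad\square$$

Two families that satisfy the lemma and have the same law of $W$ share the same $\mathbb Q$. No test can then separate them asymptotically.

**Proof of Theorem 3(2).** It suffices to construct the first factor. Give factors $2,\dots,k$ the loadings $e_2,\dots,e_k$ and independent symmetric values $\pm\sqrt{2\lambda}$. Reveal those values and subtract their contribution from returns. This can only make testing easier.

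The first column of $\Gamma$ will be $\beta/\|\beta\|$, with $1\le\|\beta\|^2\le2$. In every construction the factors are independent over dates and satisfy $\|f_t\|^2\le K\lambda$ and $\mathbb Ef_tf_t^\top\succeq2\lambda I_k$. Assumption 2 then holds for large $T$ by Chebyshev's inequality.

Put $\tau^2=c_0sL/n$, where $c_0$ is a small constant. Then $\tau\to0$.

*Case 1: $N\lambda\ge1/512$.* Here $m\asymp\lambda$ and $n\asymp NT\lambda$. Let $r=\sqrt{2\lambda}\,Z\beta+\varepsilon$ and $\varrho=\tau\sqrt\lambda$. Consider
$$\begin{aligned}\text{null:}&\quad\Sigma=I+\varrho(e_ju^\top+ue_j^\top),&&\beta=e_1+\tau u;\\ \text{alternative:}&\quad\Sigma=I,&&\beta=e_1+\varrho\tau e_j+\tau\sqrt{1-\varrho^2}\,u.\end{aligned}$$
Take one asset-date as the unit. Under the null, $z_u$ is $\varrho z_j$ plus an independent $N(0,1-\varrho^2)$ variable. Thus $W$ has the same law under both hypotheses.

For jointly Gaussian variables, $1+\chi^2=1/\operatorname{Var}(z_u\mid W)$. Under either hypothesis this gives
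$$\chi^2\le\frac{\varrho^2}{1-\varrho^2}+2\lambda\tau^2\le C\lambda\tau^2.$$
For small $c_0$, Lemma A3 applies with $M=2NT$. The alternative has $\|\Gamma_j\|\ge\varrho\tau/2\ge c\,sL\sqrt m/n$.

*Case 2: $N\lambda<1/512$.* Here $m\asymp1/N$ and $n\asymp T(N\lambda)^2$. Take $\Sigma=I$ under both hypotheses and one date as the unit. Put
$$d=\frac{z_j}{\|z_j\|},\qquad g=d^\top z_u,\qquad y=\frac{\|z_j\|}{\sqrt{2N}}.$$
Then $g$ is standard normal and independent of $(z_1,z_j)$. Markov's inequality gives $\mathbb P(y\le1)\ge1/2$.

Let $\Lambda_y$ be the density of $N(\tau y,1-\tau^2)$ divided by that of $N(0,1)$. Direct calculation shows that, for $0\le y\le1$ and $\tau\le1/2$,
$$\Lambda_y\le\frac{e^{y^2/2}}{\sqrt{1-\tau^2}}\le2,\qquad \mathbb E(\Lambda_y(g)-1)^2=\frac{e^{\tau^2y^2/(1+\tau^2)}}{\sqrt{1-\tau^4}}-1\le C\tau^2. \tag{A13}$$

Given $Z$, declare the date *active* with probability $\alpha$. At an active date let $r=\pm4\sqrt\lambda\,Z\beta+\varepsilon$, with an independent symmetric sign. At other dates let $r=\varepsilon$. The hypotheses are
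$$\begin{aligned}\text{null:}&\quad\alpha=\tfrac14\mathbf 1\{y\le1\}\Lambda_y(g),&&\beta=e_1+\tau u;\\ \text{alternative:}&\quad\alpha=\tfrac14\mathbf 1\{y\le1\}\Lambda_0(g),&&\beta=e_1+\tau u+\frac{\tau^2}{\sqrt{2N}}e_j.\end{aligned}$$
Under both, the probability of activity given $(z_1,z_j)$ is $\alpha^\circ=\tfrac14\mathbf 1\{y\le1\}$. The factor therefore has second moment at least $2\lambda$.

Given $(z_1,z_j)$ and activity, $z_u$ is Gaussian with covariance $I-\tau^2dd^\top$. Its mean is $\tau z_j/\sqrt{2N}$ under the null and zero under the alternative. Thus $Z\beta$ has the same conditional law under both hypotheses. It follows that $W$ has exactly the same law under both.

It remains to bound $\chi^2$. Let $\mathbb E_0$ denote expectation when $Z$ and $r$ are independent and standard Gaussian. Relative to that law, the data have density
$$\mathcal L=1+\alpha(\Psi_\mu-1),\qquad \Psi_\mu=e^{-\|\mu\|^2/2}\cosh(\mu^\top r),\qquad \mu=4\sqrt\lambda\,Z\beta.$$
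Since $\alpha\le1/2$, the density $\bar{\mathcal L}=\mathbb E_0[\mathcal L\mid W]$ of $\mathbb Q$ is at least $1/2$.

Put $\mu^\circ=\mu-4\sqrt\lambda\,\tau z_u$. The quantity $1+\alpha^\circ(\Psi_{\mu^\circ}-1)$ is a function of $W$. Conditional expectation minimizes squared error, so
$$\chi^2=\mathbb E_0\frac{(\mathcal L-\bar{\mathcal L})^2}{\bar{\mathcal L}}\le4\,\mathbb E_0\big[(\alpha-\alpha^\circ)^2(\Psi_{\mu^\circ}-1)^2\big]+\mathbb E_0(\Psi_\mu-\Psi_{\mu^\circ})^2. \tag{A14}$$

Integration over $r$ gives $\mathbb E_r\Psi_\mu\Psi_{\mu'}=\cosh(\mu^\top\mu')$. With $b=\max\{\|\mu\|^2,\|\mu'\|^2\}$, the power series of $\cosh$ yields
$$\mathbb E_r(\Psi_\mu-\Psi_{\mu'})^2=\sum_{i\ge1}\frac{\|\mu^{\otimes2i}-\mu'^{\otimes2i}\|^2}{(2i)!}\le\|\mu-\mu'\|^2\sum_{i\ge1}\frac{(2i)^2b^{2i-1}}{(2i)!}\le2\|\mu-\mu'\|^2be^b. \tag{A15}$$
Each of $\|\mu\|^2$ and $\|\mu^\circ\|^2$ is at most $32\lambda$ times a chi-squared variable with $N$ degrees of freedom. Since $N\lambda<1/512$, their maximum $b$ satisfies $\mathbb E_0e^{4b}\le C$ and $\mathbb E_0b^4\le C(N\lambda)^4$.

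In the first term of (A14), integrate over $g$ using (A13), and then apply (A15) to the pair $(\mu^\circ,0)$. In the second, apply (A15) with $\|\mu-\mu^\circ\|^2=16\lambda\tau^2\|z_u\|^2$. Hölder's inequality gives
$$\chi^2\le C\tau^2(N\lambda)^2.$$
For small $c_0$, Lemma A3 applies with $M=2T$. The alternative has $\|\Gamma_j\|\ge c\tau^2/\sqrt N\ge c\,sL\sqrt m/n$.

*The parametric term.* In either construction set $\tau=0$, and compare $\beta=e_1$ with $\beta=e_1+2\vartheta e_j$. In Case 1, the total Kullback–Leibler divergence is at most $CNT\lambda\vartheta^2$. In Case 2, (A15) and $\mathcal L\ge1/2$ bound the chi-squared divergence per date by $C(N\lambda)^2\vartheta^2$. In both cases the total Kullback–Leibler divergence is $O(n\vartheta^2)$, which vanishes if $\vartheta=o(n^{-1/2})$.

Passing to subsequences on which one case holds and one term of $\psi$ dominates completes the proof. $\square$

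**Proof of Proposition 2.** Let $\tau^2=c_0\sqrt{sL/T}/N$, and draw independent symmetric signs $h_t$. Consider
$$\begin{aligned}\text{null:}&\quad\Sigma_t=I+h_t\tau(e_ju^\top+ue_j^\top),&&\Gamma f_t=e_1+h_t\tau u;\\ \text{alternative:}&\quad\Sigma_t=I,&&\Gamma f_t=e_1+\tau^2e_j+h_t\tau\sqrt{1-\tau^2}\,u.\end{aligned}$$
Given the signs and $u$, both models belong to the stated class. As in Case 1, the law of $W$ is the same under both, and it does not depend on $h_t$ or $u$.

Given $h_t$, the squared multiple correlation between $z_u$ and $W$ for one asset is some $R\le3\tau^2$. By Mehler's formula, the likelihood ratios for signs $h$ and $h'$ have cross moment $(1-hh'R)^{-1}$ per asset. Taking a date as the unit and averaging over its sign gives, for small $c_0$,
$$\chi^2=\tfrac12\big\{(1-R)^{-N}+(1+R)^{-N}\big\}-1\le CN^2R^2\le Cc_0^2\,sL/T.$$
The first inequality is Taylor's formula, using $NR\le1/2$.

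Lemma A3 applies with $M=2T$. Under the alternative, the loading of characteristic $j$ on the pervasive factor is at least $\tau^2/2$, which has the stated order. $\square$
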